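# ON MINIMAX ESTIMATION WHEN THE HELPER NEED NOT COOPERATE

Claude

*Autonomous unpublished manuscript*

A helper observes i.i.d. nuisance variables $X_1,\dots,X_n$, and a statistician observes $Y_t$ with law $W_\theta(\cdot|X_t)$. The helper must announce the type of $X^n$ and narrow $X^n$ down to at most $e^k$ candidates. He may use any encoding function that does so, and the statistician knows which one he uses. We ask what this guarantees. For finite alphabets and smooth positive $W_\theta$, the least Fisher information per letter converges to a single-letter function $K(\theta,r)$ when $k/n\to r$ and $k/\sqrt n\to\infty$. Under linear independence, identifiability and positive information conditions, the minimax mean square error for the worst encoding function is then asymptotic to $1/(n\min_\theta K(\theta,r))$, whereas $k=o(\sqrt n)$ costs nothing. For $k\sim c\sqrt n$ and linearly independent rows, the least information is given by a finite-dimensional Gaussian problem. In the symmetric Bernoulli case, with $\theta\in[\theta_-,\theta_+]\subset(0,\frac12)$ and $k=o(n)$, the worst minimax error is asymptotic to

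$$\frac{\theta_+(1-\theta_+)}{n}+\Big(\frac{k}{2n\log((1-\theta_+)/\theta_+)}\Big)^2 .$$

*Key words and phrases.* Side information, least Fisher information, nuisance parameters, single-letter characterization, square-root law.

## 1. Introduction

Ahlswede and Burnashev (1990) studied estimation when the nuisance variables are seen only by a remote helper with a limited rate. Their helper chooses the description that serves the statistician best. So do the encoders of Zhang and Berger (1988), Han and Amari (1995) and Hadar, Liu, Polyanskiy and Shayevitz (2019). But data are often summarized for another purpose, or by someone who would prefer the parameter to stay unknown. How much does a description guarantee merely by being detailed?

The question is suggested by Lemma 7 of Ahlswede and Burnashev. In its simplest case, that lemma says that learning that $X^n$ lies in a subset $B$ of a type class gives at least as much Fisher information as learning the type. It does not say how small $B$ must be to force a gain, or how large the gain then is. We answer both questions for finite alphabets and smooth positive families.

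The guaranteed information has a single-letter formula whenever $\log|B|\gg\sqrt n$. Under regularity conditions, the formula also gives the exact minimax risk against the worst encoding function. At the scale $\log|B|\asymp\sqrt n$ there is a transition, whose profile we determine for families with linearly independent rows. The transition can be drastic. In the symmetric Bernoulli case with crossover probability below $\frac12$, any $o(\sqrt n)$ bits may be withheld without harm. Yet a helper who withholds $n^{0.51}$ well-chosen bits makes root-$n$ estimation impossible.

Our inequality uses the auxiliary variable $(U,Y^{t-1})$ of Ahlswede and Burnashev's Lemma 4. Its law depends on $\theta$, and their argument for the *largest* information is known to be flawed [Han and Amari (1998); see also Hadar et al. (2019)]. We use the variable only to define a statistic at a fixed $\theta$, so this dependence does no harm.

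The two extreme cases are classical. Amari (1989) found the information in the marginal types, and unbiased estimating functions are the standard tool when the nuisance sequence is unrestricted [Neyman and Scott (1948); Amari and Kumon (1988)]. Cramér–Rao bounds for channel estimation with particular codes appear in Scherb, Kühn and Kammeyer (2004). Minimizing what a detailed description reveals is the idea of the privacy funnel [Makhdoumi, Salamatian, Fawaz and Médard (2014); Hsu, Asoodeh, Salamatian and Calmon (2018)], where the hidden object is a random variable. Our square-root threshold is akin to that of covert communication [Bash, Goeckel and Towsley (2013); Wang, Wornell and Zheng (2016)]. We know of no earlier treatment of the least Fisher information of a set of given size.

Section 2 sets up the model and Section 3 introduces the function $K$. Section 4 proves the inequality, and Section 5 constructs encoding functions that attain it. Section 6 prepares the estimator, which is analyzed in Section 7. Section 8 treats the transition and Section 9 the Bernoulli case.

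## 2. A model for estimation with an arbitrary helper

Throughout we are given the following.

(2.1) Finite sets $\mathcal X$ and $\mathcal Y$ with $|\mathcal X|\ge2$, and a strictly positive distribution $P$ on $\mathcal X$.

(2.2) A nondegenerate compact interval $\Theta$, and stochastic matrices $W_\theta(y|x)>0$ that are twice continuously differentiable on an open interval containing $\Theta$.

The sequence $X^n$ has law $P^n$, and $Y^n$ has conditional law $W_\theta^n(\cdot|X^n)$. When $\theta$ is fixed, $W_x$ denotes the row $W_\theta(\cdot|x)$. Logarithms are natural.

The *cells* of an encoding function $s_n$ on $\mathcal X^n$ are the sets $s_n^{-1}(m)$. For $k\ge0$, let $\mathcal C_n(k)$ consist of the encoding functions whose cells have at most $e^k$ elements and each lie within one type class. Such a function withholds at most $k$ nats, in the sense that $H(s_n(X^n))\ge nH(X)-k$. Announcing the type takes only $O(\log n)$ nats. We study

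$$K_n(\theta,k)=\min_{s_n\in\mathcal C_n(k)}\frac1n I(\theta;Y^n|s_n(X^n)),\qquad 
\bar e_n(k)=\max_{s_n\in\mathcal C_n(k)}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta}E_\theta|\hat\theta-\theta|^2,$$

where $\hat\theta$ is a function of $(s_n(X^n),Y^n)$. Here $I(\theta;\cdot)$ is Fisher information, while $I(\cdot\wedge\cdot)$ will be mutual information.

Put $\ell=\ell_\theta=\dot W_\theta/W_\theta$ and $S=\sum_t\ell(X_t,Y_t)$. Call a finite-valued $U$ a *description* if the law of $(U,X^n)$ is free of $\theta$ and $U,X^n,Y^n$ form a Markov chain. Then

$$I(\theta;Y^n|U)=E\big(E[S|U,Y^n]\big)^2=\max_G\,(2ESG-EG^2),\tag{2.3}$$

where $G$ ranges over functions of $(U,Y^n)$. We write $\operatorname{mmse}(F|Z)=E\operatorname{Var}(F|Z)$. The letter $C$ denotes constants independent of $n$.

## 3. On estimating functions and the K function

Let $Q$ be a distribution on $\mathcal V\times\mathcal X$, with $\mathcal V$ finite, and let $(V,X,Y)$ have law $Q(v,x)W_\theta(y|x)$. Let $\mathcal H_\theta$ be the space of functions

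$$g(v,x,y)=b(v,y)-a(x)\quad\text{with}\quad\sum_yW_\theta(y|x)g(v,x,y)=0\ \text{ for all }(v,x)\in\mathcal V\times\mathcal X .$$

These are unbiased estimating functions whose sum over a sample can be computed from $v^n$, $y^n$ and the type of $x^n$. Let $\psi\in\mathcal H_\theta$ be an $L^2$ projection of $\ell$ onto $\mathcal H_\theta$, and define

$$\Gamma(\theta,Q)=E\psi^2=\max_{g\in\mathcal H_\theta}(2E\ell g-Eg^2),$$

$$K(\theta,r)=K_P(\theta,r)=\inf\{\Gamma(\theta,Q):\ Q_X=P,\ I(X\wedge Y|V)\le r\}.\tag{3.1}$$

If the rows of $W_\theta$ are linearly independent, let $W_\theta^+=W_\theta^T(W_\theta W_\theta^T)^{-1}$. Any $b_0-a\in\mathcal H_{\theta_0}$ then extends smoothly to $b_\theta-a\in\mathcal H_\theta$ by

$$b_\theta(v,\cdot)=b_0(v,\cdot)+W_\theta^+\big(a-W_\theta b_0(v,\cdot)\big).\tag{3.2}$$

**LEMMA 1.** (a) *There is a function $d(v,x)$ with $\sum_vd(v,x)=0$ for all $x$ such that, for all $v,y$,*

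$$\sum_xQ(v,x)W_\theta(y|x)(\psi-\ell)(v,x,y)=\sum_xd(v,x)W_\theta(y|x).\tag{3.3}$$

(b) *The infimum in* (3.1) *is attained with $|\mathcal V|\le2|\mathcal X|+1$. The function $K$ is convex, nonincreasing and continuous in $r\ge0$, and lower semicontinuous in $(P,r)$. If the rows are linearly independent for every $\theta$, it is lower semicontinuous in $(\theta,P,r)$.*

PROOF. (a) A function $b(v,y)$ is orthogonal to every admissible right side of (3.3) exactly when $\sum_yW_\theta(y|x)b(v,y)$ is a function $a(x)$ of $x$ alone. In that case $b-a\in\mathcal H_\theta$. Since $E[\psi-\ell|X]=0$, the inner product of $b$ with the left side is $E(\psi-\ell)(b-a)=0$.

(b) Letters $v$ of probability zero can be deleted without changing $\Gamma$. Replace $Q(v,x)$ by $t_vQ(v,x)$, where $t\ge0$ preserves $Q_X$ and $I(X\wedge Y|V)$ and satisfies $\sum_vt_vd(v,x)=0$ for all $x$. These are $2|\mathcal X|+1$ linear equations. Under the new law, (3.3) gives

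$$E(\psi-\ell)(b-a)=\sum_xa(x)\sum_vt_vd(v,x)=0\qquad(b-a\in\mathcal H_\theta).$$

So $\psi$ remains the projection, and $\Gamma=E\psi^2$ is linear in $t$. A minimizing vertex has at most $2|\mathcal X|+1$ nonzero coordinates.

As a supremum of linear functions, $\Gamma$ is lower semicontinuous in $Q$. By (3.2), it is so in $(\theta,Q)$ when the rows are independent. Compactness gives attainment and the semicontinuity of $K$.

If two laws are mixed on disjoint alphabets, $I(X\wedge Y|V)$ is averaged and $\Gamma$ is at most the average. This gives convexity. Monotonicity is clear, and continuity follows. □

**EXAMPLE 1.** If the *columns* of $W_\theta$ are linearly independent, then $b$ cannot depend on $v$. So $K(\theta,r)$ is constant in $r$. It is the squared length of the projection of $\ell$ onto the functions $a(x)+b(y)$, which is the zero-rate information of Amari (1989).

**EXAMPLE 2.** If the rows are distinct, $I(X\wedge Y|V)=0$ forces $X$ to be a function of $V$. Refining $V$ cannot decrease $\Gamma$, so $K(\theta,0)$ is attained at $V=X$. Hence $K(\theta,0)<I(\theta;Y|X)$ unless there is a function $a$ with

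$$\sum_yW_\theta(y|x)\ell(v,y)=a(x)-a(v)\quad\text{for all }v,x\in\mathcal X.\tag{3.4}$$

**EXAMPLE 3.** Let $X$ be a fair sign and $Y=(Y',Y'')=(XN',XN'')$. Here $N'$ and $N''$ are independent signs with means $\alpha\in(0,1)$, which is known, and $\theta$. At $\theta=0$ we have $\ell=XY''$ and $\psi=Y''E[X|V,Y']$. With $m=|E[X|V]|$ and $h$ the binary entropy function, $\Gamma=1-Eu(m)$ and $I(X\wedge Y|V)=Ei(m)$, where

$$u(m)=\frac{(1-m^2)(1-\alpha^2)}{1-\alpha^2m^2},\qquad i(m)=h\Big(\frac{1+\alpha m}2\Big)-h\Big(\frac{1+\alpha}2\Big).$$

The slope $du/di$ is a positive multiple of $z/((1-z^2)^2\operatorname{artanh}z)$ at $z=\alpha m$, and this increases with $z$. So $u$ is a concave increasing function of $i$, and a constant $m$ is optimal. Thus $K(0,i(m))=1-u(m)$, which falls from $1$ to $\alpha^2$ as $r$ goes from $0$ to $I(X\wedge Y)$.

## 4. A reverse informational inequality

The first result holds at every sample size.

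**THEOREM 1.** *Let $X^n$ have any distribution, with mean type $\bar P$, and let $U$ be a description that determines the type of $X^n$. Then*

$$I(\theta;Y^n|U)\ge nK_{\bar P}\big(\theta,\tfrac1nH(X^n|U)\big).$$

*In particular, $K_n(\theta,k)\ge K(\theta,k/n)$.*

PROOF. Fix $\theta$. Put $V_t=(t,U,Y^{t-1})$ and $Q(v,x)=\frac1n\sum_t\Pr\{V_t=v,X_t=x\}$. Given $(U,X^n,Y^{t-1})$, the variable $Y_t$ has law $W_{X_t}$. Therefore

$$nI(X\wedge Y|V)=\sum_t\big[H(Y_t|U,Y^{t-1})-H(Y_t|X_t)\big]=I(X^n\wedge Y^n|U)\le H(X^n|U).$$

Let $\psi=b-a$ be the projection for $Q$, and put $G=\sum_t\psi(V_t,X_t,Y_t)$. Since $U$ determines $\sum_ta(X_t)$, the statistic $G$ is a function of $(U,Y^n)$. The summands of $G$ and of $S$ are martingale differences for the filtration generated by $(U,X^n,Y^t)$. Hence $EG^2=nE\psi^2$ and $ESG=nE\ell\psi=nE\psi^2$. Now (2.3) gives $I(\theta;Y^n|U)\ge n\Gamma(\theta,Q)$. □

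## 5. Encoding the side information badly

The helper will imitate a noisy description of $X^n$ whose noise level he keeps secret.

### A. From descriptions to encoding functions

The next result is a form of soft covering [Wyner (1975); Han and Verdú (1993)]. It uses a derandomized likelihood encoder [Song, Cuff and Poor (2016)].

**PROPOSITION 1.** *For each $n$, let $A$ be a description that determines the type of $X^n$. Let $\vartheta$ be a random parameter value independent of $(A,X^n)$, and draw $Y^n$ from $W^n_\vartheta(\cdot|X^n)$. Let $F=F_n(\vartheta,X^n,Y^n)$ have bounded fourth moments. Suppose that, for numbers $0\le\kappa_n\le k_n$ and some conditional distributions $R_\vartheta(y^n|a)$,*

$$\log\frac{W^n_\vartheta(Y^n|X^n)}{R_\vartheta(Y^n|A)}-\kappa_n\to-\infty,\qquad \log\Pr(X^n|A)+\kappa_n\to-\infty\tag{5.1}$$

*in probability. Then there are $s_n\in\mathcal C_n(k_n)$ with*

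$$\operatorname{mmse}(F|s_n(X^n),Y^n)\ge\operatorname{mmse}(F|A,Y^n)-o(1).$$

PROOF. The square root of the mmse is 1-Lipschitz in $F\in L^2$. By truncation and scaling we may therefore assume $|F|\le1$.

We work conditionally on a type class $\mathcal T$, on which $X^n$ is uniform. If $|\mathcal T|\le e^{\kappa_n}$, make $\mathcal T$ a single cell. Otherwise put $M=\lceil2|\mathcal T|e^{-\kappa_n}\rceil$ and $N=|\mathcal T|/M$, so that $e^{\kappa_n}/3\le N\le e^{\kappa_n}/2$. Write $z=(\vartheta,y^n)$, and abbreviate the two densities in (5.1) to $w(z|x)$ and $R(z|a)$. Integrals over $z$ are taken with respect to the law of $\vartheta$ times counting measure.

Fix $\varepsilon>0$. Let $\delta$ be the conditional probability that $\Pr(X^n|A)>\varepsilon^2/N$ or $w>\varepsilon^2NR$. By (5.1), the average of $\delta$ over the type classes tends to zero.

Draw $A_1,\dots,A_M$ independently from the conditional law of $A$, and put

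$$\alpha(m,x)=\Pr(x|A_m)/M,\qquad \sigma(x)=\sum_mN\Pr(x|A_m).$$

Then $E\sigma(x)=1$. The summands not exceeding $\varepsilon^2$ contribute variance at most $\varepsilon^2$. Averaged over $x$, the other summands have total mean at most $\delta$. Let $\beta=\alpha/\sigma$, with $\beta=1/(M|\mathcal T|)$ where $\sigma=0$. Then $\beta$ has a uniform $x$-marginal and

$$E\|\alpha-\beta\|_1=|\mathcal T|^{-1}\sum_xE|\sigma(x)-1|\le\varepsilon+2\delta .$$

Choose $s(x)$ with law $|\mathcal T|\beta(\cdot,x)$, independently for each $x$, and put $\gamma(m,x)=1\{s(x)=m\}/|\mathcal T|$. For $f\in\{1,F\}$ define

$$\gamma_f(m,z)=\sum_x\gamma(m,x)w(z|x)f(x,z),$$

and define $\alpha_f$ and $\beta_f$ likewise. Given the $A_m$, the mean of $\gamma_f$ is $\beta_f$. The terms with $w(z|x)\le\varepsilon^2NR(z|A_m)$ contribute variance at most $\varepsilon^2\beta_1(m,z)R(z|A_m)/M$. By the Cauchy–Schwarz inequality, the square root of this bound integrates over $(m,z)$ to at most $\varepsilon$. The other terms have expected $\beta$-mass at most $\varepsilon+3\delta$. Altogether,

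$$E\|\gamma_f-\alpha_f\|_1\le4\varepsilon+8\delta .$$

The second moment of $E[F|s(X^n),Y^n]$ is the maximum of $\int(2G\gamma_F-G^2\gamma_1)$ over functions $G(m,y^n)$ with $|G|\le1$. With $\alpha$ in place of $\gamma$, this maximum has expectation $E(E[F|A,Y^n])^2$.

The cells with more than $2N$ elements have total probability at most $2\|\gamma_1-\alpha_1\|_1$. Cut them into singletons, which raises the second moment by at most that probability. Some realization then loses at most $5(4\varepsilon+8\delta)$ in mmse. Average over $\mathcal T$, let $n\to\infty$, and let $\varepsilon\to0$. □

### B. Conditioning on types

**LEMMA 2.** *Let $(Z_t,X_t)$, $t\le n$, be i.i.d. on a product of two finite sets, with law $p\ge p_*\ge1/n$. If both marginals of the signed measure $u$ vanish, then*

$$\Big\|E\Big[\sum_t\frac up(Z_t,X_t)\,\Big|\,Z^n,\ \text{type of }X^n\Big]\Big\|_2\le\frac{4\|u\|_1}{p_*}.$$

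PROOF. By symmetry, it suffices to condition on the two marginal types. The measure $u$ is a combination of measures $e_i+e_j-e_{i'}-e_{j'}$, where $\{i,j\}$ and $\{i',j'\}$ are the diagonals of a $2\times2$ subtable and the $e_i$ are unit masses. The coefficients can be taken to have absolute sum at most $\|u\|_1$.

Let $N_i$ be the counts, and let $f$ be a function of the marginal types. Then $E[N_iN_jf]/(p_ip_j)$ is $n(n-1)$ times the mean of $f$ given that the first two observations are $i$ and $j$. This is the same for both diagonals. Writing $N_i/p_i=n+\Delta_i$, we conclude that

$$\Delta_i+\Delta_j-\Delta_{i'}-\Delta_{j'}\quad\text{and}\quad(\Delta_{i'}\Delta_{j'}-\Delta_i\Delta_j)/n$$

have the same conditional expectation. Since $E\Delta_i^4\le4n^2/p_*^2$, the second expression has norm at most $4/p_*$. □

### C. Attainment of the bound

We use the van Trees inequality in the following form [Gill and Levit (1995)]. If a parameter has the $\cos^2$ density on an interval of length $2L$, and the Fisher information there is at most $J$, then the Bayes risk is at least $1/(J+\pi^2/L^2)$.

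**THEOREM 2.** *Suppose that $k_n/n\to r<\infty$ and $k_n/\sqrt n\to\infty$. Then, for every $\theta_0\in\Theta$,*

$$K_n(\theta_0,k_n)\to K(\theta_0,r),\qquad \liminf_n\,n\bar e_n(k_n)\ge1/K(\theta_0,r).$$

PROOF. Theorem 1 and Lemma 1 give $\liminf K_n\ge K$. For the other assertions, let $Q$ attain $K(\theta_0,r')$, where $r'<r$ if $r>0$ and $r'=0$ otherwise. We may assume $Q_V>0$. Take $\psi$ and $d$ from Lemma 1, and write $W_0=W_{\theta_0}$.

Define $\varepsilon$ by $n\varepsilon=(k_n\sqrt n)^{1/2}$. Then $\varepsilon\to0$ and $\sqrt n\ll n\varepsilon\ll k_n$. Put

$$Q_\eta=(1-\varepsilon)Q+\varepsilon P(x)/|\mathcal V|+\eta d,\qquad|\eta|\le c\varepsilon,$$

with $c>0$ so small that $Q_\eta\ge c\varepsilon$. Let $\eta$ have the $\cos^2$ density $\lambda$ on this interval. Given $\eta$, let the pairs $(V_t,X_t)$ be i.i.d. with law $Q_\eta$. Then $X^n$ has law $P^n$. The description $A$ consists of $V^n$ and the type of $X^n$, but not $\eta$.

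*The information in $A$.* Let $|\theta-\theta_0|\le\varepsilon$. The score for $\eta$ is

$$S'=(\lambda'/\lambda)(\eta)+\sum_t(d/Q_\eta)(V_t,X_t).$$

It has conditional mean zero given $(V^n,X^n,Y^n)$, because $\lambda$ vanishes at its endpoints. On $\mathcal V\times\mathcal X\times\mathcal Y$ define

$$p=Q_\eta W_\theta,\qquad u=Q\dot W_0+dW_0-QW_0\psi,\qquad q=Q_\eta\dot W_\theta+dW_\theta-u .$$

The $X$-marginal of $u$ vanishes, and so does its $(V,Y)$-marginal, by (3.3). We have

$$S+S'=\frac{\lambda'}{\lambda}(\eta)+\sum_t\frac up(V_t,X_t,Y_t)+\sum_t\frac qp(V_t,X_t,Y_t).$$

The first term has norm $O(1/\varepsilon)$. So does the conditional expectation of the second given $(\eta,A,Y^n)$, by Lemma 2.

The measure $q$ has total mass zero and equals $QW_0\psi+O(\varepsilon)$. The entries with $Q(v,x)=0$ therefore contribute $O(\varepsilon)$ to $\sum q^2/p$, and the third term has second moment $n(\Gamma(\theta_0,Q)+o(1))$. Since $1/\varepsilon=o(\sqrt n)$, we get

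$$I(\theta;Y^n|A)\le n\big(K(\theta_0,r')+o(1)\big)\quad\text{uniformly in }|\theta-\theta_0|\le\varepsilon.\tag{5.2}$$

*Condition* (5.1). Let $|\vartheta-\theta_0|\le\varepsilon$. Compute $I_0=I(X\wedge Y|V)$ and $R=\prod_tP_{Y|V}(Y_t|V_t)$ under $QW_0$. The first logarithm in (5.1) equals $nI_0+O(n\varepsilon)+O_P(\sqrt n)$. So the first condition holds with $\kappa_n=nI_0+Cn\varepsilon$, and $\kappa_n\le k_n$ for large $n$.

The probability $\Pr(x^n|A)$ depends only on the joint type of $(V^n,x^n)$. Hence

$$-\log\Pr(X^n|A)\ge n\hat H-O(\log n),$$

where $\hat H$ is the empirical conditional entropy of $X$ given $V$. If $H(X|V)>0$ under $Q$, then $H(X|V)>I_0$ because $W_0>0$, and the second condition follows. Otherwise $I_0=0$ and some pair $(v,x)$ has $Q(v,x)=0$. With probability tending to one, its frequency is of exact order $\varepsilon$. Then $\hat H$ is at least of order $\varepsilon\log(1/\varepsilon)$, and the second condition holds again.

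*Conclusion.* Proposition 1 with $\vartheta=\theta_0$ and $F=S/\sqrt n$ gives $\limsup K_n\le K(\theta_0,r')$.

Next let $\vartheta=\theta_0+F/\sqrt n$, where $F$ has the $\cos^2$ density on $[0,2L]$ or $[-2L,0]$, whichever keeps $\vartheta$ in $\Theta$. Proposition 1, (5.2) and the van Trees inequality give

$$\liminf n\bar e_n(k_n)\ge1/(K(\theta_0,r')+\pi^2/L^2).$$

Let $L\to\infty$ and $r'\to r$. □

We can now answer the question about subsets of a type class.

**COROLLARY 1.** *Let $k_n$ be as in Theorem 2, and let $P_n\to P$ be types. The minimum of $\frac1nI(\theta;Y^n|X^n\in B)$ over nonempty sets $B$ of at most $e^{k_n}$ sequences of type $P_n$ converges to $K(\theta,r)$.*

PROOF. The lower bound follows from Theorem 1 with constant $U$ and Lemma 1. For the upper bound, apply Theorem 2 at length $n'=\lfloor(1-\gamma)n\rfloor$ with the same $k_n$. The information of an encoding function is the average of that of its cells. So some cell with type tending to $P$ has information at most $n'(K(\theta,r)+o(1))$. Append a fixed suffix to obtain type $P_n$. This adds at most $C\gamma n$ to the information, and $\gamma>0$ is arbitrary. □

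## 6. Regularity conditions and a predictor

An estimator that works for every encoding function needs further assumptions. Let $\omega(\theta,Q)$ be the pair formed by the $X$-marginal and the $(V,Y)$-marginal of $QW_\theta$.

(C1) For every $\theta\in\Theta$, the rows of $W_\theta$ are linearly independent.

(C2) We have $K_*(r):=\inf_\theta K(\theta,r)>0$. Moreover, for some $r'>r$ and every finite $\mathcal V$, the value $\omega(\theta,Q)$ determines $\theta$ among the pairs $(\theta,Q)$ with $Q_X=P$ and $I(X\wedge Y|V)\le r'$.

Taking $b$ free of $v$ shows that $K(\theta,r)\ge I(\theta;Y)$. So (C2) holds for every $r$ if the law of $Y$ alone identifies $\theta$ and has positive Fisher information on $\Theta$.

We assume (C1) in the rest of this section. The statistician will manufacture $V^n$ by predicting each observation from the earlier ones, using a mixture as in universal prediction [Merhav and Feder (1998)]. The predictions could depend on the very fluctuations that determine his error. To prevent this, he feeds the predictor a secretly perturbed copy of the data. Randomization serves a similar purpose in Tian and Taylor (2018).

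Fix $0<\varepsilon<\frac12$, a finite set $\mathcal V$, and a measurable map $\chi$ from distributions on $\mathcal Y$ to $\mathcal V$. Let $\mathcal P$ be the cube of families $\Pi=(\Pi_v)_{v\in\mathcal V}$ of stochastic $\mathcal Y\times\mathcal Y$ matrices whose off-diagonal entries are at most $\varepsilon/|\mathcal Y|$.

For a cell $B$ with $|B|\le e^k$, define a law $\mu$ on $\mathcal Y^n$ recursively. The probability $\mu(y^t)$ is the average of

$$\prod_{i\le t}(W_{\theta'}\Pi'_{v_i})(y_i|x'_i),\qquad v_i=\chi\big(\mu(\cdot|y^{i-1})\big),$$

over $(x',\theta',\Pi')$ uniform on $B\times\Theta\times\mathcal P$.

The statistician draws $\Pi$ from a fixed smooth density with compact support in the interior of $\mathcal P$. At step $t$ he computes

$$q_t=\mu(\cdot|\tilde Y^{t-1}),\qquad V_t=\chi(q_t),$$

and passes $Y_t$ through $\Pi_{V_t}$ to obtain $\tilde Y_t$. The entries of $q_t$ and $W_x\Pi_v$ are at least $w=\frac12\min W_\theta(y|x)$, and $\|W_x\Pi_v-W_x\|_1\le2\varepsilon$.

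The next three lemmas are conditional on $X^n=x^n\in B$. Their constants do not depend on $n$, $k$, $\theta$, $B$ or $x^n$. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence.

**LEMMA 3.** *Let $D_t=D(W_{x_t}\Pi_{V_t}\|q_t)$. With probability at least $1-n^{-3}$,*

$$\sum_tD_t\le(1+\varepsilon)k+C\log n .$$

PROOF. Condition on $\Pi$, and let $\xi_t=\log[(W_{x_t}\Pi_{V_t})(\tilde Y_t)/q_t(\tilde Y_t)]$. In the average defining $\mu$, keep only $x'=x^n$ and the pairs $(\theta',\Pi')$ within $1/n$ of $(\theta,\Pi)$. This shows that $\sum_t\xi_t\le k+C\log n$ always.

The $\xi_t$ are bounded and have conditional mean $D_t$. By Pinsker's inequality, their conditional second moment is at most $2D_t/w^2$. For a small constant $\tau>0$, the process $\exp\{\tau\sum_{i\le t}(D_i/(1+\varepsilon)-\xi_i)\}$ is therefore a supermartingale. Apply Markov's inequality. □

**LEMMA 4.** *Let $|g|\le1$ and $\sum_yW_\theta(y|x)g(v,x,y)=0$ for all $v,x$. Put $g_t=g(V_t,x_t,Y_t)$, and let $f$ be a function of $\tilde Y^n$ with $|f|\le1$. Then the first two derivatives of*

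$$\tau\mapsto E\Big[f\prod_t(1+\tau g_t)\Big]$$

*are bounded by $C$ on $|\tau|\le1/C$, uniformly in $f$ and $g$. In particular,*

$$E\Big[f\Big(\sum_tg_t\Big)^2\Big]=E\Big[f\sum_tg_t^2\Big]+O(1).\tag{6.1}$$

PROOF. The product is the likelihood ratio of the process in which $Y_t$ is drawn from $W_\theta(y|x_t)(1+\tau g(V_t,x_t,y))$. For $V_t=v$, this kernel equals $W_\theta(I+\tau M_v)$, where

$$M_v=W_\theta^+\big[W_\theta(y|x)g(v,x,y)\big]_{x,y}$$

is bounded and has zero row sums. For the law of $\tilde Y^n$, the tilt is thus equivalent to replacing $\Pi_v$ by $(I+\tau M_v)\Pi_v$.

For small $\tau$, this is an affine change of variables close to the identity, and it keeps the support of the density inside $\mathcal P$. The expectation equals $\int E[f|\Pi]\lambda_\tau(\Pi)\,d\Pi$, where the transformed density $\lambda_\tau$ has bounded derivatives in $\tau$. This proves the first assertion. The second derivative at zero gives (6.1). □

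**LEMMA 5.** *There is a $\delta>0$ with the following property. If $|\theta'-\theta|\le\delta$ and $\hat x^n$ maximizes $W^n_{\theta'}(Y^n|\cdot)$ over $B$, then the Hamming distance satisfies $E\,d_H(\hat x^n,x^n)^i\le C(k+1)^i$ for $i=1,2$.*

PROOF. For $x\ne x'$, the mean of $(W_{\theta'}(Y|x')/W_{\theta'}(Y|x))^{1/2}$ under $W_\theta(\cdot|x)$ is less than $1$ at $\theta'=\theta$. By compactness, it is at most some $\beta<1$ for $|\theta'-\theta|\le\delta$. Markov's inequality and a union bound give $\Pr\{d_H\ge j\}\le e^k\beta^j$. □

## 7. Asymptotic achievability for every encoding function

**THEOREM 3.** *Let $k_n/n\to r<\infty$, and assume* (C1) *and* (C2).

(a) *If $k_n/\sqrt n\to\infty$, then $n\bar e_n(k_n)\to1/\min_\theta K(\theta,r)$.*

(b) *If $k_n/\sqrt n\to0$, then $n\bar e_n(k_n)\to1/\min_\theta I(\theta;Y|X)$.*

PROOF. (a) Theorem 2 gives the lower bound. For the upper bound, fix $\gamma>0$ and $r''\in(r,r')$ with $K_*(r'')>0$. This is possible because Lemma 1 gives $K_*(r'')\to K_*(r)$ as $r''\downarrow r$.

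*The predictor.* Let $\mathcal V$ be a finite $\varepsilon$-net in the distributions with entries at least $w$, and let $\chi$ choose a nearest point. Let $\hat Q$ be the joint type of $(V^n,X^n)$. Divergence is Lipschitz on these distributions. For small $\varepsilon$ and large $n$, Lemma 3 therefore shows that, with probability at least $1-n^{-3}$,

$$I(X\wedge Y|V)\le\sum_{v,x}\hat Q(v,x)D(W_x\|v)\le r''\quad\text{under }\hat QW_\theta .$$

Let $\mathcal M$ be the compact set of pairs $(\theta,Q)$ with $I(X\wedge Y|V)\le r''$. Let $\mathcal M_0$ be its subset with $Q_X=P$.

*The estimator.* We construct a compactly supported $C^2$ function $\Phi(P',p)$ such that, whenever $(\theta,Q)\in\mathcal M$ and $Q_X$ is close enough to $P$,

$$\Phi(\omega(\theta,Q))=\theta,\qquad 
\sigma^2(\theta,Q):=E\operatorname{Var}\big(\nabla_p\Phi(V,Y)\,\big|\,V,X\big)\le\frac1{K_*(r'')}+\gamma.\tag{7.1}$$

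Here the gradient is evaluated at $\omega(\theta,Q)$ and regarded as a function on $\mathcal V\times\mathcal Y$.

Take $(\theta_0,Q_0)\in\mathcal M_0$. The function $b_0-a=\psi/\Gamma(\theta_0,Q_0)$ has inner product $1$ with $\ell$, and second moment at most $1/K_*(r'')$. Extend it by (3.2), and consider the equation

$$\sum_{v,y}p(v,y)b_\theta(v,y)-\sum_xP'(x)a(x)=0 .$$

It holds whenever $(P',p)=\omega(\theta,Q)$. Differentiating $W_\theta b_\theta(v,\cdot)=a$ shows that the $\theta$-derivative of the left side is $-1$ at the base point. So the equation has a locally unique $C^2$ solution $\theta=\Phi_0(P',p)$, with $\nabla_p\Phi_0=b_0$ at the base point.

By (C2), (C1) and compactness, a point of $\mathcal M$ is close to $(\theta_0,Q_0)$ if its image under $\omega$ is close to $\omega(\theta_0,Q_0)$. Hence $\Phi_0$ satisfies (7.1) at all points of $\mathcal M$ whose image lies in a small neighborhood of $\omega(\theta_0,Q_0)$.

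Cover $\omega(\mathcal M_0)$ by finitely many such neighborhoods. Put $\Phi=\sum_j\phi_j\Phi_j$, where the smooth nonnegative $\phi_j$ are supported in these neighborhoods and sum to $1$ near $\omega(\mathcal M_0)$. At the points in question, all active $\Phi_j$ equal $\theta$. Thus $\nabla\Phi=\sum_j\phi_j\nabla\Phi_j$, and convexity of the variance gives (7.1).

Let $\hat p$ be the type of $(V^n,Y^n)$, and set $\hat\theta=\Phi(\hat Q_X,\hat p)$. The statistician can compute this, since he is told $\hat Q_X$.

*The risk.* Let $\Delta$ be $\hat p$ minus the $(V,Y)$-marginal of $\hat QW_\theta$. It is an average of bounded martingale differences, so $E|\Delta|^4=O(n^{-2})$. Outside an event of probability $O(n^{-3})$, the pair $(\theta,\hat Q)$ satisfies (7.1), and then

$$\hat\theta-\theta=\nabla_p\Phi(\omega(\theta,\hat Q))\cdot\Delta+O(|\Delta|^2).$$

Given $X^n$, this gradient is a bounded function of $\tilde Y^n$. Apply the polarized form of (6.1) to each pair of coordinates of $\Delta$, with $f$ the product of the corresponding coordinates of the gradient. Then replace each sum of products by the sum of its conditional expectations, which changes it by $O(\sqrt n)$ in $L^2$. This gives

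$$nE|\hat\theta-\theta|^2=E\sigma^2(\theta,\hat Q)+o(1)\le1/K_*(r'')+\gamma+o(1),$$

uniformly in $\theta$ and $s_n$. Averaging $\hat\theta$ over the statistician's randomization does not increase the risk. Let $\gamma\to0$ and $r''\downarrow r$.

(b) The lower bound follows from the identity encoding and the van Trees inequality. The construction in (a) used only $k_n/n\to r$. It supplies an estimator $\tilde\theta\in\Theta$ with $E|\tilde\theta-\theta|^4=O(n^{-2})$.

Round $\tilde\theta$ to a fixed grid of mesh $\delta/2$, and decode $\hat x^n$ as in Lemma 5 with the rounded value. That value is within $\delta$ of $\theta$ except with probability $O(n^{-2})$. Summing over the grid gives $E\,d_H(\hat x^n,X^n)^2\le C(k_n+1)^2=o(n)$. Put

$$\hat\theta=\tilde\theta+\frac1{nI(\tilde\theta;Y|X)}\sum_t\ell_{\tilde\theta}(\hat x_t,Y_t).$$

Replacing $\hat x^n$ by $X^n$ changes $\hat\theta$ by $o(n^{-1/2})$ in $L^2$. Taylor's formula then gives $\hat\theta-\theta=S/(nI(\theta;Y|X))+o(n^{-1/2})$ in $L^2$, uniformly in $\theta$ and $s_n$. □

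## 8. The critical window

Fix $\theta$, and let $\mathcal N_c$ be the simplex of arrays $(\nu_{vx})_{v\ne x}$, indexed by letters of $\mathcal X$, such that

$$\nu_{vx}\ge0,\qquad\sum_{v\ne x}\nu_{vx}D(W_x\|W_v)\le c .$$

One may think of $\nu_{vx}\sqrt n$ letters $x$ being passed off as $v$, each at a price of $D(W_x\|W_v)$ nats.

Let $G_v$, $v\in\mathcal X$, be independent centered Gaussian vectors in $\mathbb R^{\mathcal Y}$ with covariances $P(v)(\operatorname{diag}W_v-W_v^TW_v)$. Let $O$ consist of the quantities

$$G_v+\sum_x\nu_{vx}(W_x-W_v)\quad\text{and}\quad\sum_x(\nu_{vx}-\nu_{xv}),\qquad v\in\mathcal X.\tag{8.1}$$

We call the second family the *balance* of $\nu$. Define

$$\varphi(\nu)=\sum_{v\ne x}\nu_{vx}\langle\ell(v,\cdot),W_x\rangle,\qquad\Lambda(c)=\sup\operatorname{mmse}(\varphi(\nu)|O),$$

where the supremum is over random $\nu\in\mathcal N_c$ independent of $G$.

The function $\Lambda$ is nondecreasing and $O(c^2)$. Scaling $\nu$ by $\gamma\le1$ amounts to amplifying the noise, so $\Lambda(\gamma c)\ge\gamma^2\Lambda(c)$. Hence $\Lambda$ is continuous. A two-point prior shows that $\Lambda(c)>0$ for $c>0$ unless $\varphi$ is a function of the balance, which is the exceptional case (3.4).

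**THEOREM 4.** *If the rows of $W_\theta$ are linearly independent and $k_n/\sqrt n\to c\in[0,\infty)$, then*

$$K_n(\theta,k_n)\to I(\theta;Y|X)-\Lambda(c).$$

PROOF. Shrinking $\Theta$, we may assume (C1). The variable $Z=\sum_v\langle\ell(v,\cdot),G_v\rangle$ has variance $I(\theta;Y|X)$. Since $Z+\varphi(\nu)$ is a function of $O$, we have $\operatorname{mmse}(Z|O)=\operatorname{mmse}(\varphi(\nu)|O)$.

*Lower bound.* Take any $s_n\in\mathcal C_n(k_n)$. Use the predictor with small $\varepsilon$ and $\mathcal V=\mathcal X\cup\{*\}$. Let $\chi(q)=v$ if $\|q-W_v\|_1\le3\varepsilon$, and let $\chi(q)=*$ if there is no such $v$.

If $V_t\ne X_t$, then $D_t\ge\varepsilon^2/2$ by Pinsker's inequality. If moreover $V_t=v\ne*$, then $D_t\ge D(W_{X_t}\|W_v)-O(\varepsilon)$. By Lemma 3, the expected number of $t$ with $V_t\ne X_t$ is $O(\sqrt n)$. Also, with probability tending to one, the array

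$$\nu^n_{vx}=n^{-1/2}\#\{t:V_t=v,\ X_t=x\}$$

lies in $\mathcal N_{c'}$, where $c'\to c$ as $\varepsilon\to0$. Put

$$G^n_v=n^{-1/2}\sum_{t:V_t=v}(e_{Y_t}-W_{X_t}),$$

and pass to a subsequence along which $(G^n,\nu^n)$ converges in law to some $(G,\nu)$.

A linear form $\langle h,G^n\rangle$ can be written as $n^{-1/2}\sum_tg_t$, with $g$ a multiple of a function as in Lemma 4. The average $n^{-1}\sum_tg_t^2$ tends in probability to the variance $\sigma_h^2$ prescribed for $\langle h,G\rangle$. For bounded continuous $f$, Lemma 4 gives

$$E\Big[f(\nu^n)\prod_t(1+g_t/\sqrt n)\Big]=Ef(\nu^n)+O(n^{-1/2}).$$

The products are bounded in $L^2$. In the limit, $E[f(\nu)\exp(\langle h,G\rangle-\sigma_h^2/2)]=Ef(\nu)$. Thus $G$ has the prescribed Gaussian law and is independent of $\nu$.

The statistician can compute (8.1) for $(G^n,\nu^n)$ up to $o_P(1)$. The first quantity is exactly $n^{-1/2}\sum_{t:V_t=v}(e_{Y_t}-W_v)$. For the balance he uses

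$$n^{-1/2}\Big(\#\{t:V_t=v\}-\#\{t:X_t=v\}+\sum_{t:V_t=*}W_\theta^+(Y_t,v)\Big).$$

Since $W_\theta W_\theta^+=I$, the error is $n^{-1/2}$ times a martingale with second moment $O(\sqrt n)$. By the same estimate, $S/\sqrt n-\sum_v\langle\ell(v,\cdot),G^n_v\rangle\to0$ in $L^2$.

The statistician's randomization does not add information. We may therefore insert bounded continuous functions of these statistics, multiplied by $\sqrt n$, into (2.3). This yields

$$\liminf K_n\ge EZ^2-\operatorname{mmse}(Z|O)\ge I(\theta;Y|X)-\Lambda(c').$$

Let $\varepsilon\to0$.

*Upper bound.* The case $c=0$ is trivial. For $c>0$, take $c'<c$ and a random $\nu$ nearly attaining $\Lambda(c')$. By conditioning, we may assume that its balance is constant. Add a small positive constant to every coordinate. This preserves the mmse and leaves $\nu$ in $\mathcal N_{c''}$ for some $c''<c$.

The arrays of balance zero form a subspace defined by integer equations. Hence we can choose an integer array $j=\sqrt n\,\nu+O(1)$ whose balance is nonrandom. Obtain $V^n$ from $X^n$ by relabeling $j_{vx}$ of the letters $x$ as $v$, at disjoint uniformly chosen positions. For the rare types farther than $n^{-1/3}$ from $P$, put $V^n=X^n$. Let $A$ consist of $V^n$ and the type of $X^n$.

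Given $\nu$ and the type of $X^n$, the sequence $V^n$ is uniform on a type class that does not depend on $\nu$. So $A$ is independent of $\nu$. Given $A$, the count vectors $\sum_{t:V_t=v}e_{Y_t}$ are sufficient for $\nu$, and they are independent given $\nu$.

Let $n_v=\#\{t:V_t=v\}$. The $v$th vector is multinomial with $n_v-\sum_xj_{vx}$ trials and probabilities $W_v$, plus an independent vector within $O_P(n^{1/4})$ of $\sum_xj_{vx}W_x$. By the local limit theorem for the multinomial law, it is within $o(1)$ in total variation of a lattice rounding of

$$n_vW_v+\sqrt n\Big(G_v+\sum_x\nu_{vx}(W_x-W_v)\Big).$$

Therefore $\operatorname{mmse}(\varphi(\nu)|A,Y^n)\ge\operatorname{mmse}(\varphi(\nu)|O)-o(1)$. The same bound holds for $S/\sqrt n$ in place of $\varphi(\nu)$ on the left, because

$$S/\sqrt n+\varphi(\nu)-n^{-1/2}\sum_t\ell(V_t,Y_t)\to0\quad\text{in }L^2 .$$

It remains to check (5.1), with $R=W_\theta^n(\cdot|V^n)$ and $\kappa_n=k_n$. The first logarithm is $\sum j_{vx}D(W_x\|W_v)+O_P(n^{1/4})$, which is at most $c''\sqrt n+o_P(\sqrt n)$. Counting the sequences with the same joint type shows that $-\log\Pr(X^n|A)$ is at least of order $\sqrt n\log n$. Apply Proposition 1 with $F=S/\sqrt n$, and let $c'\uparrow c$. □

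## 9. The symmetric Bernoulli case

Let $X$ be a fair bit, and let $Y$ differ from $X$ with probability $\theta\in[\theta_-,\theta_+]\subset(0,\frac12)$. By Example 1, $K(\theta,r)=0$ for every $r$. So (C2) fails, and the risk needs a separate analysis.

Put $L_\theta=\log((1-\theta)/\theta)$ and $L_+=L_{\theta_+}$. Let $\rho(m)$ be the minimax quadratic risk, equivalently the largest Bayes risk, for a normal mean in $[-m,m]$ with unit variance [Casella and Strawderman (1981); Bickel (1981)].

**THEOREM 5.** (a) *If $k_n/\sqrt n\to c<\infty$, then*

$$K_n(\theta,k_n)\to\frac{1-\rho(m)}{\theta(1-\theta)},\qquad m=\frac{c}{2L_\theta\sqrt{\theta(1-\theta)}} .$$

(b) *For every sequence $k_n=o(n)$,*

$$\bar e_n(k_n)\sim\frac{\theta_+(1-\theta_+)}n+\Big(\frac{k_n}{2nL_+}\Big)^2 .$$

PROOF. (a) Both divergences in $\mathcal N_c$ equal $(1-2\theta)L_\theta$. The quantity

$$\theta(1-\theta)\varphi(\nu)=(1-2\theta)(\nu_{01}+\nu_{10})$$

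ranges over $[0,c/L_\theta]$ when the balance is zero, and over a subinterval otherwise. Given the balance, (8.1) amounts to observing this quantity with normal noise of variance $\theta(1-\theta)$. Hence $\Lambda(c)=\rho(m)/(\theta(1-\theta))$, and Theorem 4 applies.

(b) *Upper bound.* Write $k=k_n$, and condition on $X^n=x^n\in B$. Let $Z_t=1\{Y_t\ne x_t\}$, and let $d_B$ be the Hamming distance from $Y^n$ to $B$. Then

$$d_B=\sum_tZ_t-f,\qquad f=\max_{x'\in B}\sum_{t:x'_t\ne x_t}(2Z_t-1)\ge0 .$$

Since $Ee^{L_\theta(2Z_t-1)}=1$, we have $Ee^{L_\theta f}\le e^k$. Thus $0\le Ef\le k/L_\theta\le k/L_+$.

Let $f^{(t)}$ be $f$ with $Z_t$ resampled. The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_tE(f-f^{(t)})_+^2$ [Boucheron, Lugosi and Massart (2013), Theorem 3.1]. If $\hat x^n$ is a nearest element of $B$, then $f-f^{(t)}\le2\cdot1\{\hat x_t\ne x_t\}$. Lemma 5 therefore gives $\operatorname{Var}f\le C(k+1)$.

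The estimator

$$\hat\theta=\frac1n\Big(d_B+\frac{k}{2L_+}\Big)$$

thus has absolute bias at most $k/(2nL_+)$ and variance at most $(\theta_+(1-\theta_+)+o(1))/n$.

*Lower bound.* For bounded $k$, use the identity encoding. By passing to subsequences, we may then assume $k\to\infty$. Put

$$\sigma^2=n\theta_+(1-\theta_+),\qquad b=k/(2L_+),\qquad \tau^2=\sigma^2+b^2 .$$

Fix $0<\gamma<1$ and $M>0$. Let $F$ be uniform on $[-M,0]$, and let $\xi$ be an independent fair sign. Set

$$\vartheta=\theta_++\frac{\tau F}n,\qquad j=\Big\lfloor\frac{(1+\gamma\xi)b}{2(1-2\theta_+)}\Big\rfloor .$$

Construct $A$ as in Section 8, with $j_{01}=j_{10}=j$. Take $R_\vartheta=W^n_\vartheta(\cdot|V^n)$. The first logarithm in (5.1) is at most $(1+\gamma)k/2+o_P(k)$. Also, $-\log\Pr(X^n|A)$ is at least of order $k\log(n/k)$. So (5.1) holds with $\kappa_n=k$.

Given $A$, the numbers of disagreements between $V_t$ and $Y_t$ on the two sets $\{t:V_t=v\}$ are sufficient. Given $(F,\xi)$ as well, they are independent sums of independent Bernoulli variables. Their variances are $(\frac12+o_P(1))\sigma^2$. Since $n_v=n/2+O_P(\sqrt n)$, their means are

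$$n_v\theta_++\tfrac12\big(\tau F'+(1+\gamma\xi)b\big)+o_P(\sigma),\qquad F'=(1-4j/n)F .$$

A sum of independent Bernoulli variables with variance $s^2$ is within $O(1/s)$ in total variation of a rounded normal variable with the same mean and variance [Chen, Goldstein and Shao (2011), Theorem 7.1]. Asymptotically, then, the data tell no more about $F$ than does $F'+\Xi$, where

$$\Xi=(\gamma b\xi+\sigma N)/\tau$$

and $N$ is an independent standard normal variable. Since $F'-F\to0$ uniformly,

$$\operatorname{mmse}(F|A,Y^n)\ge\operatorname{mmse}(\Xi|F'+\Xi)-o(1).$$

The law of $(\Xi,F'+\Xi)$ is within $O(1/M)+o(1)$ in total variation of that of the independent pair $(\Xi,F)$. The variable $\Xi$ has variance at least $\gamma^2$ and a bounded fourth moment. So the right side is at least $\gamma^2-O(M^{-1/2})-o(1)$.

Proposition 1 now gives $\liminf n^2\bar e_n(k)/\tau^2\ge\gamma^2-O(M^{-1/2})$. Let $M\to\infty$ and $\gamma\to1$. □

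**REMARKS.**

1. Since $\bar e_n(k)$ is nondecreasing in $k$, Theorem 5(b) implies that $\bar e_n(rn)$ is bounded away from zero for every $r>0$. In this family, no rate below one bit per letter guarantees even a uniformly consistent estimator.

2. Inside the window, the reciprocal of the least information is not the risk. At $\theta_+$, the risk is inflated by the factor $1+m^2$ and the reciprocal information by $1/(1-\rho(m))$. By Bickel (1981), $1-\rho(m)\sim\pi^2/m^2$, so the ratio of the two factors tends to $\pi^2$ as $m\to\infty$.

3. We have determined the risk inside the window only for the Bernoulli family. Infinite alphabets, and encoding functions that conceal the type, are not treated here.

## REFERENCES

AHLSWEDE, R. and BURNASHEV, M. V. (1990). On minimax estimation in the presence of side information about remote data. *Ann. Statist.* **18** 141–171.

AMARI, S. (1989). Fisher information under restriction of Shannon information in multi-terminal situations. *Ann. Inst. Statist. Math.* **41** 623–648.

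AMARI, S. and KUMON, M. (1988). Estimation in the presence of infinitely many nuisance parameters—geometry of estimating functions. *Ann. Statist.* **16** 1044–1068.

BASH, B. A., GOECKEL, D. and TOWSLEY, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Select. Areas Commun.* **31** 1921–1930.

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

CASELLA, G. and STRAWDERMAN, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9** 870–878.

CHEN, L. H. Y., GOLDSTEIN, L. and SHAO, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

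HADAR, U., LIU, J., POLYANSKIY, Y. and SHAYEVITZ, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

HAN, T. S. and AMARI, S. (1995). Parameter estimation with multiterminal data compression. *IEEE Trans. Inform. Theory* **41** 1802–1833.

HAN, T. S. and AMARI, S. (1998). Statistical inference under multiterminal data compression. *IEEE Trans. Inform. Theory* **44** 2300–2324.

HAN, T. S. and VERDÚ, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39** 752–772.

HSU, H., ASOODEH, S., SALAMATIAN, S. and CALMON, F. P. (2018). Generalizing bottleneck problems. arXiv:1802.05861.

MAKHDOUMI, A., SALAMATIAN, S., FAWAZ, N. and MÉDARD, M. (2014). From the information bottleneck to the privacy funnel. *Proc. IEEE Inform. Theory Workshop.*

MERHAV, N. and FEDER, M. (1998). Universal prediction. *IEEE Trans. Inform. Theory* **44** 2124–2147.

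NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

SCHERB, A., KÜHN, V. and KAMMEYER, K.-D. (2004). Cramér–Rao lower bound for semiblind channel estimation with respect to coded and uncoded finite-alphabet signals. *Proc. Asilomar Conf. Signals, Systems and Computers.*

SONG, E. C., CUFF, P. and POOR, H. V. (2016). The likelihood encoder for lossy compression. *IEEE Trans. Inform. Theory* **62** 1836–1849.

TIAN, X. and TAYLOR, J. (2018). Selective inference with a randomized response. *Ann. Statist.* **46** 679–710.

WANG, L., WORNELL, G. W. and ZHENG, L. (2016). Fundamental limits of communication with low probability of detection. *IEEE Trans. Inform. Theory* **62** 3493–3503.

WYNER, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.

ZHANG, Z. and BERGER, T. (1988). Estimation via compressed information. *IEEE Trans. Inform. Theory* **34** 198–211.
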